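# Fisher Equilibrium with Logarithmic Utilities and Few Buyers or Goods: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Deng, Sun and Yao showed that an equilibrium of a Fisher market with logarithmic utility functions can be computed in polynomial time if the number of buyers or the number of goods is bounded by a constant. We give a short, self-contained proof. The algorithm repeatedly solves a linear system and deletes negative trades, and one cut argument justifies the deletions in both cases. For a market with positive rational data, with $k$ members on the smaller side and $d$ on the larger, it finds an exact equilibrium by solving at most $d^k$ linear systems.

## 1 Introduction

In a Fisher market, $n$ buyers bring money and spend it on $m$ divisible goods. Prices are in equilibrium if every buyer can purchase a best affordable bundle in such a way that demand equals supply. Equilibria exist under very general conditions, by the fixed point argument of Arrow and Debreu [2]. For linear utilities, Devanur, Papadimitriou, Saberi and Vazirani [9] showed how to compute them in polynomial time.

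Chen, Deng, Sun and Yao [6] treated the logarithmic utilities $\sum_j a_{i,j}\ln(1+x_{i,j}/\epsilon_{i,j})$, and gave an exact polynomial time algorithm when $m$ or $n$ is bounded. Their proof characterizes who buys what, first in terms of the prices and then in terms of dual variables for the buyers. It lists the possible transaction graphs by enumerating the cells of a hyperplane arrangement with linear programming. Finally, it shows by diagonal dominance that each graph determines a nonsingular linear system.

Later work took two main directions. For piecewise-linear concave utilities with few goods, or separable ones with few agents, Devanur and Kannan [8] also used cell decompositions. Garg, Mehta, Sohoni and Vazirani [11] gave a pivoting algorithm for the separable case. The other direction places no bound on $m$ and $n$. It includes convex programs for classes of concave utilities [12, 5], and the ellipsoid [7] and ascending-price [3] methods for gross substitutes, a class that contains the logarithmic utilities. These methods approach an equilibrium numerically, so an exact answer requires a convergence analysis followed by a rounding argument.

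Here we prove the theorem of [6] without cell enumeration, linear programming, rounding or an existence theorem. We allow purchases to be negative, which makes the equilibrium conditions linear. We then fix one buyer or one good and delete its negative trades. The main lemma says that a deleted trade does not become attractive again when the rest of the market adjusts. Nesting this step over the smaller side of the market gives the algorithm, and treats few buyers and few goods at once. For fixed $m$, the operation count also drops from the $O(n^{2m+4})$ of [6] to $O(n^{m+3})$.

Several ingredients are borrowed. The buyers' variables and the linear equations come from [6]. So does the rule of dropping negative purchases, which is applied there to a single buyer at fixed prices. Our contribution is to show that the rule stays valid when prices move, for a good as well as for a buyer. The inner loop resembles Chandrasekaran's algorithm for linear complementarity problems with Z-matrices [4], and the nesting resembles Murty's least-index rule [13]. Comparing two price vectors through their ratios is a classical device for gross substitutes [1].

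Section 2 expresses an equilibrium as a circulation of money. Section 3 relaxes this description and proves the main lemma. Section 4 gives the algorithm, and Section 5 contains closing remarks.

## 2 Equilibrium as a Circulation

Let $A$ be the set of $n$ buyers and $B$ the set of $m$ goods. Buyer $i$ has money $e_i$ and utility function

$$u_i(x_{i,1},\dots,x_{i,m})=\sum_{j\in B}a_{i,j}\ln\left(1+\frac{x_{i,j}}{\epsilon_{i,j}}\right),$$

and good $j$ has supply $q_j$. All of $e_i,q_j,a_{i,j},\epsilon_{i,j}$ are positive rationals. An *equilibrium* consists of prices $p_j>0$ and allocations $x_{i,j}\ge0$ such that

$$\sum_{j}p_jx_{i,j}=e_i\quad(i\in A),\qquad \sum_i x_{i,j}=q_j\quad(j\in B),$$

and such that each bundle $x_i$ maximizes $u_i$ among the nonnegative bundles of cost at most $e_i$.

Add a node $0$, the *bank*, and form a directed network on $V=A\cup B\cup\{0\}$ with arcs $(0,i)$, $(i,j)$ and $(j,0)$ for all $i\in A$ and $j\in B$. For $y\in\mathbb R^V$, put

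$$t_{0,i}(y)=e_iy_0,\qquad t_{i,j}(y)=a_{i,j}y_i-\epsilon_{i,j}y_j,\qquad t_{j,0}(y)=q_jy_j .$$

Thus for every arc $(v,w)$, the function $t_{v,w}$ has the form

$$t_{v,w}(y)=\alpha y_v-\beta y_w\qquad\text{with }\alpha>0,\ \beta\ge0. \tag{1}$$

A *circulation* is a real function $f$ on the arcs, possibly taking negative values, whose inflow and outflow agree at each node. Summing over the nodes of a set $U\subseteq V$ gives

$$\sum_{h\text{ leaving }U}f_h=\sum_{h\text{ entering }U}f_h. \tag{2}$$

We write $z^+=\max(z,0)$.

**Proposition 1.** *Let $y>0$ and $y_0=1$, and suppose that $f_h=t_h(y)^+$ defines a circulation. Then $p_j=y_j$ and $x_{i,j}=f_{i,j}/p_j$ form an equilibrium.*

*Proof.* Conservation at buyer $i$ says $\sum_jp_jx_{i,j}=e_i$, and conservation at good $j$ says $\sum_ix_{i,j}=q_j$. Since $x_{i,j}+\epsilon_{i,j}=\max(a_{i,j}y_i/p_j,\ \epsilon_{i,j})$, the marginal utilities satisfy

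$$\frac{a_{i,j}}{x_{i,j}+\epsilon_{i,j}}\le\frac{p_j}{y_i},\qquad\text{with equality if }x_{i,j}>0 .$$

By concavity, every bundle $z\ge0$ of cost at most $e_i$ therefore has

$$u_i(z)-u_i(x_i)\le\sum_j\frac{a_{i,j}}{x_{i,j}+\epsilon_{i,j}}(z_j-x_{i,j})\le\frac1{y_i}\sum_jp_j(z_j-x_{i,j})\le0. \qquad\square$$

## 3 Deleting Negative Trades

Let $k=\min(m,n)$ and $d=\max(m,n)$. Choose a side of the market with $k$ members, and number them $1,\dots,k$. Let $S_\ell$ be the set of the $d$ buyer-to-good arcs incident with the $\ell$-th member. So $S_\ell$ consists either of all arcs out of one buyer or of all arcs into one good, and $S_1,\dots,S_k$ partition $A\times B$. We will impose the condition $f_h=t_h(y)^+$ on these sets one at a time.

**Definition 1.** Let $0\le\ell\le k$ and $X\subseteq S_{\ell+1}\cup\dots\cup S_k$. An *$(\ell,X)$-solution* is a vector $y>0$ with $y_0=1$, together with a circulation $f$, such that

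$$f_h=\begin{cases}t_h(y)^+&\text{if }h\in S_1\cup\dots\cup S_\ell,\\ 0&\text{if }h\in X,\\ t_h(y)&\text{otherwise.}\end{cases} \tag{3}$$

The set $X$ is *admissible* if the network stays strongly connected when the arcs of $X$ are removed.

By Proposition 1, it suffices to find a $(k,\emptyset)$-solution.

**Lemma 1.** *In any $(\ell,X)$-solution, the arcs with positive flow form a strongly connected digraph on $V$.*

*Proof.* All arcs at the bank have positive flow. By conservation, every buyer sends positive flow to some good, and every good receives positive flow from some buyer. Hence every node can reach the bank, and be reached from it, along positive arcs. $\square$

The case $\ell=0$ is the familiar fact that an irreducible Markov chain has a positive stationary vector. We include the proof.

**Lemma 2.** *If $X$ is admissible, a $(0,X)$-solution can be found by solving one linear system in $m+n+1$ unknowns.*

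*Proof.* Define $f$ from $y$ by (3) with $\ell=0$. Conservation is then a square homogeneous linear system in $y$. Its equations sum to zero, so it has a nonzero solution. Take any such solution, with its sign chosen so that $U=\{v:y_v>0\}$ is nonempty.

By (1), arcs entering $U$ have $f_h\le0$, and arcs leaving $U$ have $f_h>0$ unless they lie in $X$. If $U\ne V$, admissibility gives a leaving arc outside $X$, contradicting (2). Thus $y>0$, and we divide by $y_0$. $\square$

The next lemma is the heart of the proof.

**Lemma 3.** *Let $1\le \ell\le k$, let $(y,f)$ be an $(\ell-1,X)$-solution, and put $N=\{h\in S_\ell:f_h<0\}$. Let $(y',f')$ be an $(\ell-1,X\cup N)$-solution. Then every $h\in S_\ell$ with $t_h(y)\le0$ also has $t_h(y')\le0$.*

*Proof.* Suppose that some $(i,j)\in S_\ell$ has $t_{i,j}(y)\le0<t_{i,j}(y')$. Then $y'_i/y'_j>\epsilon_{i,j}/a_{i,j}\ge y_i/y_j$. So, with $\theta=y'_j/y_j$, the set

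$$U=\{v\in V:\ y'_v\le\theta y_v\}$$

contains $j$ but not $i$. The arcs of $S_\ell$ all start at $i$ or all end at $j$. In either case, *no arc of $S_\ell$ leaves $U$*.

We compare $f'$ with $\theta f$ across this cut. On an arc outside $N$, both flows are given by the same line of (3). Each of the three maps $z\mapsto z^+,\,0,\,z$ is non-decreasing and commutes with multiplication by $\theta$.

- If $h$ leaves $U$, then $t_h(y')\le\theta t_h(y)$ by (1). Since $h\notin N$, we get $f'_h\le\theta f_h$.
- If $h$ enters $U$, then $t_h(y')>\theta t_h(y)$ by (1). This gives $f'_h\ge\theta f_h$ for $h\notin N$. For $h\in N$ we have $f'_h=0>\theta f_h$.

By Lemma 1, some arc $h$ entering $U$ has $f_h>0$. It lies outside $X\cup N$, so $f'_h=t_h(y')>\theta t_h(y)=\theta f_h$. The circulation $f'-\theta f$ thus has a positive sum on the arcs entering $U$ and a nonpositive sum on the arcs leaving $U$. This contradicts (2). $\square$

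## 4 The Algorithm for Few Buyers or Goods

The following recursive procedure takes a level $\ell$ and an admissible set $X\subseteq S_{\ell+1}\cup\dots\cup S_k$. Each call has its own set $Z$ of deleted arcs.

> **Solve**$(\ell,X)$
>
> 1. If $\ell=0$, return the solution of Lemma 2. Otherwise set $Z=\emptyset$.
> 2. Let $(y,f)=\textbf{Solve}(\ell-1,X\cup Z)$ and $N=\{h\in S_\ell:f_h<0\}$.
> 3. If $N=\emptyset$, return $(y,f)$. Otherwise add $N$ to $Z$ and go to Step 2.

**Lemma 4.** *For admissible $X\subseteq S_{\ell+1}\cup\dots\cup S_k$, the call $\mathbf{Solve}(\ell,X)$ returns an $(\ell,X)$-solution after solving at most $d^\ell$ linear systems.*

*Proof.* We use induction on $\ell$, with Lemma 2 as the base. Let $\ell\ge1$, and call one execution of Steps 2 and 3 a *round*.

In the first round, $X\cup Z=X$ is admissible. Whenever $X\cup Z$ is admissible, Step 2 produces an $(\ell-1,X\cup Z)$-solution by induction. Its positive arcs avoid $X\cup Z\cup N$, so by Lemma 1 the set used in the next round is admissible too.

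In particular, $Z$ is always a proper subset of $S_\ell$. It grows in every round but the last, because $N$ is disjoint from $Z$. Hence there are at most $d$ rounds, and at most $d\cdot d^{\ell-1}$ linear systems are solved.

An arc $h$ joins $Z$ in a round where $t_h(y)=f_h<0$. By Lemma 3, it has $t_h(y)\le0$ in every later round. In the last round we therefore have $f_h=0=t_h(y)^+$ on $Z$. Since $N=\emptyset$, we also have $f_h=t_h(y)\ge0$ on $S_\ell\setminus Z$. So $f_h=t_h(y)^+$ throughout $S_\ell$, and $(y,f)$ is an $(\ell,X)$-solution. $\square$

**Theorem 1.** *Every Fisher market with logarithmic utility functions and positive rational data has a rational equilibrium. With $k=\min(m,n)$ and $d=\max(m,n)$, one can be computed exactly with $O(d^k(m+n)^3)$ arithmetic operations and comparisons, on numbers of length polynomial in the input length. In particular, the problem is solvable in polynomial time if the number of buyers or the number of goods is bounded by a constant.*

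*Proof.* The empty set is admissible. By Lemma 4 and Proposition 1, $\mathbf{Solve}(k,\emptyset)$ yields an equilibrium after solving at most $d^k$ linear systems.

Gaussian elimination solves a rational system of order $s$ with $O(s^3)$ operations, on numbers of length polynomial in that of the system [10]. Each of our systems has order $m+n+1$ and is built directly from the input data and a set of arcs, so lengths do not accumulate from one system to the next. The remaining work is $O(mn)$ operations in each of at most $kd^k$ rounds, which is within the stated bound. $\square$

## 5 Conclusion and Discussion

The theorem of Chen, Deng, Sun and Yao follows from flow conservation across a cut, used once to solve the linear relaxation and once to justify the deletions. Buyers and goods need no separate treatment, because Lemma 3 requires only that the arcs of $S_\ell$ share a tail or share a head. No nondegeneracy assumption is made, and for fixed $k$ the algorithm is strongly polynomial.

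The algorithm is correct for all $m$ and $n$, but our bound is exponential in $\min(m,n)$. We make no claim of polynomial running time when both sides of the market grow.
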